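# Sharp Thresholds for Support Recovery from Quadratic Measurements under Partial Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yang, Zhang and Wang (2026) proved a support recovery theorem for penalized least squares with $n$ fixed quadratic measurements and sparsity $s=O(n^{1/4})$. We determine how far this condition can be relaxed under their design assumptions. Let the nonzero coefficients have magnitudes in $[c_1,c_2]$, let $c_3,c_4$ be the lower and upper constants of the design on the support, and let $c_5$ be its partial orthogonality constant. Suppose that $c_5s^2\le\theta c_3\sqrt n$, that $s$ is unknown, and that the noise level is small compared with $\sqrt{n/\ln(nd)}$, where $d$ is the dimension. Whatever the value of $c_4$, the support can be recovered if $\theta<1$, and in polynomial time if $\theta<\min\{1,2c_1^2/c_2^2\}$. For small $c_3$, both constants are optimal among guarantees that hold for every $c_4$. For $\theta>1$ the support need not be identifiable. For $\theta>2c_1^2/c_2^2$ it cannot be found in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

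*Keywords:* Quadratic measurements, Partial orthogonality, Lower bound, Statistical–computational gap.

## 1 Introduction

In phase retrieval and its generalizations (Candès et al. 2015, Wang and Xu 2019), a signal is observed only through quadratic forms. When the signal is sparse, a basic task is to find its support. For Gaussian designs, efficient methods need about $s^2$ measurements up to logarithmic factors (Cai et al. 2016, Chen et al. 2025, Wen et al. 2025). Li and Voroninski (2013) and Cosse (2025) give evidence that this order is hard to avoid. Less is known for fixed designs.

We consider the model
$$y_i=\beta^{\star\top}Z_i\beta^\star+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with fixed symmetric matrices $Z_i\in\mathbb R^{d\times d}$ and a signal $\beta^\star$ having $s$ nonzero entries. Fan et al. (2026) studied the problem
$$\min_{\beta\in\mathbb R^d}\ L(\beta)+\sum_{j=1}^dp_{\lambda_n}(|\beta_j|),\qquad L(\beta)=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2,\tag{2}$$
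for weakly convex–concave penalties (WCCP). They work under partial orthogonality, which Huang et al. (2008) used for linear models and Fan et al. (2018) adapted to (1). Their Theorem 2 gives a local minimizer that is close to $\pm\beta^\star$ and vanishes off its support. In terms of the constants recalled in Section 2, the first hypothesis of that theorem implies
$$c_5s^2\le\theta\,c_3\sqrt n\tag{3}$$
with $\theta=c_1^2/(144c_2^2)$.

That theorem does not say how to recognize the good local minimizer, and the accompanying algorithms are only shown to approach fixed points. Two questions remain. For which $\theta$ do the data determine the support? For which $\theta$ can it be computed?

In a noiseless linear model the two questions have the same answer. Suppose the Gram matrix on the support has smallest eigenvalue at least $c_3$, and inner products with the other columns are at most $\omega$ in absolute value. If $\omega s<c_3$, the exact recovery condition of Tropp (2004) holds, and basis pursuit succeeds for coefficients of any size. At $\omega s=c_3$, two disjoint supports can give the same data. We show that in the quadratic model the answers differ.

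1. **The statistical threshold is $\theta=1$.** Below it the support can be recovered, and every WCCP, suitably tuned, has a local minimizer with the correct support. Above it there are designs on which every estimator fails. In particular, the exponent $1/4$ is optimal.
2. **A polynomial-time algorithm succeeds for $\theta<\min\{1,2c_1^2/c_2^2\}$.** It needs no initial point and never estimates the coefficients.
3. **Recovery is NP-hard under randomized reductions for $\theta>2c_1^2/c_2^2$.** This holds when $s$ is unknown, $c_3$ is small and $c_4$ is unrestricted.

Thus the factor $c_1^2/c_2^2$ in the condition of Fan et al. is statistically unnecessary but computationally necessary. When $c_2>\sqrt2c_1$, the best constant that efficient recovery allows in place of $1/144$ is $2$.

The closest efficient method for fixed designs is quadratic basis pursuit (Ohlsson et al. 2013). Its guarantees impose coherence or isometry conditions on the linear system in $\beta\beta^\top$. Under our assumptions that system can be underdetermined even when the support is known. Hardness results are known for phase retrieval (Fickus et al. 2014) and for prediction in ill-conditioned sparse linear regression (Zhang et al. 2014). We know of no earlier computational threshold under partial orthogonality.

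Section 2 gives the statistical results, Section 3 the algorithm and its optimality, and Section 4 the limitations. The proofs are in Appendices A and B.

### Notation

For a matrix $M$, let $|M|_1$ and $|M|_\infty$ be the sum and the maximum of the absolute entries. Let $\|M\|_F$ and $\|M\|_*$ be the Frobenius and nuclear norms. The vector $\beta_T$ equals $\beta$ on $T$ and zero elsewhere, and $T^2=T\times T$. We write $x\odot v=(xv^\top+vx^\top)/2$, so that $\|x\odot v\|_*=\|x\|\|v\|$. For an index pair $e=(j,l)$, put
$$a_e=n^{-1/2}\big((Z_i)_e\big)_{i\le n},\qquad \mathcal AM=\sum_eM_ea_e,\qquad S_e=\frac1n\sum_{i=1}^ny_i(Z_i)_e .$$

## 2 Finite Sample Statistical Results

All designs are standardized so that $\sum_i|Z_i|_\infty^2=n$. Let $\Gamma$ be the support of the signal and $s=|\Gamma|\ge1$. The following assumptions are those of Fan et al. (2026), except that we allow zero noise.

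**Assumption 1.** The errors are i.i.d., centred and sub-Gaussian with variance proxy $\sigma^2$.

**Assumption 2.** $0<c_1\le|\beta_j^\star|\le c_2$ for all $j\in\Gamma$.

**Assumption 3.** For all $x,v$ supported in $\Gamma$,
$$c_3\|x\|^2\|v\|^2\le\frac1n\sum_{i=1}^n(x^\top Z_iv)^2\le c_4\|x\|^2\|v\|^2,\qquad c_3>0.$$

**Assumption 4.** $|\langle a_e,a_f\rangle|\le\omega:=c_5/\sqrt n$ whenever $f\in\Gamma^2$ and $e\notin\Gamma^2$.

Assumption 4 is their Kronecker product condition written entrywise. They also centre the responses. Our upper bounds do not need this, and the noiseless responses in our examples sum to zero.

For a given design, call a signal **$\theta$-admissible** if it satisfies Assumptions 2–4 and (3). Estimators may use $\theta$, $\sigma$ and $c_1,\dots,c_5$. They are not given $s$ unless we say so. Put
$$\nu_n=\sigma\sqrt{2\ln(2nd^2)/n}.$$

**Theorem 1.** *Let Assumption 1 hold, let $\beta^\star$ be $\theta$-admissible with $\theta<1$, and suppose $2\nu_n<(1-\theta)c_1^2c_3$. With probability at least $1-1/n$, there are $\theta$-admissible vectors $\beta$ with*
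$$\max_e\big|S_e-\langle a_e,\mathcal A(\beta\beta^\top)\rangle\big|\le\nu_n,$$
*and all of them have support $\Gamma$.*

The result of Fan et al. extends to the same range. We use only that $p_{\lambda_n}$ is concave and nondecreasing on $[0,\infty)$, vanishes at zero, and has right derivative $\lambda_n\varrho>0$ there. Every WCCP has these properties.

**Theorem 2.** *Let Assumption 1 hold and let $\beta^\star$ be $\theta$-admissible with $\theta<1$. There is a constant $C=C(\theta,c_1,\dots,c_4)$ such that, if*
$$Cs\nu_n\le\lambda_n\varrho\le\sqrt s/C,$$
*then with probability at least $1-1/n$ problem (2) has a local minimizer $\hat\beta$ with support $\Gamma$ and*
$$\min_\pm\|\hat\beta\pm\beta^\star\|\le\frac{5\lambda_n\varrho}{c_1^2c_3\sqrt s}.$$

Beyond $\theta=1$, the assumptions no longer determine the support.

**Theorem 3.** *For every $\theta>1$ there is $K=K(\theta)$ with the following property. Fix positive constants $c_1\le c_2$, $c_3\le1/K$, $c_4\ge Kc_3$ and $c_5$. Let $s$ be sufficiently large, let $d>2s$, and let*
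$$n=\lceil c_5s^2/(\theta c_3)\rceil^2.\tag{4}$$
*Then some design has two $\theta$-admissible signals with disjoint supports of size $s$ and identical noiseless responses. Every support estimator therefore fails with probability at least $1/2$ on one of them.*

**Remark 1.** Theorem 3 does not exclude a local minimizer with the correct support when $\theta>1$. It shows that the data cannot in general single that minimizer out.

## 3 A Recovery Algorithm and Its Optimality

The algorithm grows a set $T\subseteq\Gamma$. A linear greedy method would fit the coefficients on $T$ and subtract their contribution. Here that fit can be intractable (Remark 2). Instead, we subtract from each $S_e$ the midpoint of an interval containing all its possible contributions. Let
$$\mathcal X_T=\{X\succeq0:\ X\text{ is supported in }T^2,\ X_{jj}\le c_2^2\text{ for all }j\},$$
and let $m_e(T)$ be the midpoint of the interval $\{\langle a_e,\mathcal AX\rangle:X\in\mathcal X_T\}$.

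**Algorithm 1.** *Input:* the data, $\omega$, $c_2$ and a margin $\eta>0$. Start from $T=\emptyset$. While $T\ne\{1,\dots,d\}$, repeat the following steps.

1. If $|\langle a_e,a_f\rangle|>\omega$ for some $e\notin T^2$ and $f\in T^2$, add both indices of $e$ to $T$ and begin the next round.
2. For each $e\notin T^2$, compute the score $|S_e-m_e(T)|$ to accuracy $\eta/8$.
3. If no score exceeds $(\omega c_2^2|T|^2+\eta)/2$, stop. Otherwise add both indices of a pair with the largest score.

*Output:* $T$.

There are at most $d$ rounds. Each solves at most $2d^2$ semidefinite programs over $\mathcal X_T$, which takes polynomial time (Grötschel et al. 1988).

**Theorem 4.** *Let Assumption 1 hold and let $\beta^\star$ be $\theta$-admissible with $\theta<\theta_*$. Put $\eta=(1-\theta/\theta_*)c_1^2c_3$ and suppose $\nu_n\le\eta/8$.*

*(i) For $\theta_*=\min\{1,2c_1^2/c_2^2\}$, Algorithm 1 returns $\Gamma$ with probability at least $1-1/n$.*

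*(ii) If $s$ is known, the same holds with $\theta_*=c_1/c_2$ for the variant that uses the scores $|S_e|$ and stops when $|T|=s$.*

Neither the guarantee nor the running time depends on $c_4$. The next theorem shows that (i) is optimal among such guarantees.

**Theorem 5.** *Fix positive rationals $c_1\le c_2$, $c_5$ and $\theta>2c_1^2/c_2^2$, and any sufficiently small rational $c_3>0$. Let the errors be uniform on $\{\pm\sigma\}$ for a fixed rational $\sigma\ge0$. Suppose a randomized algorithm returns $\Gamma$ with probability at least $2/3$ for every $c_4$, every design and every $\theta$-admissible signal.*

*(i) If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

*(ii) If its running time is a computable function of $c_4$ times a fixed polynomial in the input size, then $k$-Clique on $N$ vertices has a randomized algorithm with running time $g(k)N^{O(1)}$ for a computable $g$.*

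*If $\theta>2c_1/c_2$, both statements hold even when the algorithm is given $s$.*

Part (ii) treats $c_4$ as a constant and allows any computable dependence on it outside the exponent. Its conclusion would put W[1] in randomized FPT. The hard instances have $\nu_n\to0$. Hence for $2c_1^2/c_2^2<\theta<1$ their support is determined by the data, by Theorem 1.

The reduction uses two possible signals. One has small coefficients on a set $I\cup U$. The other has mostly large coefficients, on $I$ alone. The correlation allowed by Assumption 4 lets the large coefficients imitate the presence of $U$. The remaining measurements rule out one of the two signals, but deciding which one requires solving a constraint satisfaction problem.

**Remark 2.** The proof also shows that, for every $\theta>0$, estimating $\pm\beta^\star$ with error below $c_1\sqrt s/2$ is hard in the sense of (i) and (ii), even when $\Gamma$ is given. So Algorithm 1 finds the support in cases where the coefficients cannot be computed efficiently.

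## 4 Discussion

For unknown $s$, small $c_3$, small $\nu_n$ and unrestricted $c_4$, the results give three regimes.

| Range of $\theta$ | Worst-case support recovery |
|---|---|
| $\theta<\min\{1,2c_1^2/c_2^2\}$ | possible in polynomial time |
| $2c_1^2/c_2^2<\theta<1$ | possible, but NP-hard under randomized reductions |
| $\theta>1$ | impossible |

We have not treated the boundary values of $\theta$. We have also not determined the thresholds for one prescribed ratio $c_4/c_3$, where they may be larger. When $s$ is known, we only locate the computational threshold between $c_1/c_2$ and $\min\{1,2c_1/c_2\}$.

## A Proofs of Theorems 1–3

Write $\beta=\beta^\star$ and $S_e=\langle a_e,\mathcal A(\beta\beta^\top)\rangle+\Xi_e$. By the standardization, each $\Xi_e$ is sub-Gaussian with variance proxy $\sigma^2/n$. A union bound gives $|\Xi|_\infty\le\nu_n$ with probability at least $1-1/n$. We prove Theorems 1, 2 and 4 on this event.

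Condition (3) reads $\omega s^2\le\theta c_3$. By Assumption 4,
$$|\langle\mathcal AM,\mathcal AM'\rangle|\le\omega|M|_1|M'|_1\tag{A.1}$$
whenever $M$ is supported in $\Gamma^2$ and $M'$ outside $\Gamma^2$.

**Lemma 1.** *Let Assumptions 2 and 3 hold.*

*(i) If $x,v$ are supported in $\Gamma$ and $x$ has at most $u$ nonzero entries, then*
$$\|\mathcal A(x\odot v)\|^2\ge\frac{c_3\|x\|_1^2\|v\|_1^2}{us}\ge\frac{c_3|x\odot v|_1^2}{us}.$$

*(ii) Let $T\subsetneq\Gamma$, $t=|T|$, $D=\beta\beta^\top-\beta_T\beta_T^\top$ and $R=|D|_1/(s(s-t))$. Then*
$$\|\mathcal AD\|^2\ge c_3R|D|_1,\qquad R\ge c_1^2,\qquad s^2R\ge|D|_1+2c_1t\|\beta_T\|_1 .$$

*Proof.* Part (i) follows from Assumption 3 and the Cauchy–Schwarz inequality. Applying it to $D=(\beta-\beta_T)\odot(\beta+\beta_T)$ gives the first claim of (ii). The second follows from $|D|_1\ge c_1^2(s^2-t^2)$. For the third, use $s^2R=|D|_1+t|D|_1/(s-t)$ and $|D|_1\ge2c_1(s-t)\|\beta_T\|_1$. ∎

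**Proof of Theorem 1.** The true signal satisfies the constraint. Let $\beta'$ be another admissible vector that does, with support $\Gamma'$, and put $I=\Gamma\cap\Gamma'$. Decompose
$$\beta\beta^\top-\beta'\beta'^\top=P+D-D',$$
where $P$, $D$ and $D'$ are supported in $I^2$, $\Gamma^2\setminus I^2$ and $\Gamma'^2\setminus I^2$ respectively. Then $|\langle a_e,\mathcal A(P+D-D')\rangle|\le2\nu_n$ for all $e$.

Since $P+D=(\beta-\beta'_I)\odot(\beta+\beta'_I)$, Lemma 1(i) and (A.1) give
$$\frac{c_3}{s^2}|P+D|_1^2\le\|\mathcal A(P+D)\|^2\le(2\nu_n+\omega|D'|_1)\,|P+D|_1 .$$
Hence $\omega(|P|_1+|D|_1)\le\theta(2\nu_n+\omega|D'|_1)$. The same holds with $D$ and $D'$ exchanged. If $m$ is the larger of the two left sides, then $m\le\theta(2\nu_n+m)$, so
$$2\nu_n+m\le\frac{2\nu_n}{1-\theta}<c_1^2c_3 .$$

Now $P-D'$ is supported in $\Gamma'^2$ and $D$ outside it. Applying (A.1) for $\Gamma'$ gives $\|\mathcal AD\|^2\le(2\nu_n+m)|D|_1$. If $I\ne\Gamma$, this contradicts Lemma 1(ii). Thus $I=\Gamma$, and by symmetry $I=\Gamma'$. ∎

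**Proof of Theorem 2.** As in Fan et al. (2026), we start from the oracle estimator. Put $\lambda=\lambda_n\varrho$, so that $p_{\lambda_n}$ is $\lambda$-Lipschitz. Let $\hat\beta$ minimize (2) over vectors supported in $\Gamma$. It exists because Assumption 3 makes $L$ coercive there.

Put $h=\hat\beta-\beta$, $v=\hat\beta+\beta$ and $M=h\odot v$. Choose the sign of $\hat\beta$ so that $\|h\|\le\|v\|$. Then $\|v\|\ge\|\beta\|\ge c_1\sqrt s$. Comparing the objective at $\hat\beta$ and at $\beta$ gives
$$\frac{c_3}4\|h\|^2\|v\|^2\le\frac14\|\mathcal AM\|^2\le\frac{\nu_ns}2\|h\|\|v\|+\lambda\sqrt s\|h\|.$$
For $C\ge2/c_1$ this yields the stated error bound.

Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, at a rate depending only on $c_1,\dots,c_4$. The error bound gives $\|h\|=o(1)$, so $\hat\beta$ has support $\Gamma$ for large $C$. Moreover,
$$\|v\|_1=(2+o(1))\|\hat\beta\|_1,\qquad\nu_n\|\hat\beta\|_1=o(1)\lambda,\qquad\|\mathcal A(hh^\top)\|\le\sqrt{c_4}\|h\|^2\le o(1)\|\mathcal AM\|.$$

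Optimality in the direction $-h$ gives $\langle\nabla L(\hat\beta),h\rangle\le\lambda\|h\|_1$. Since $2\hat\beta=v+h$, we also have
$$\langle\nabla L(\hat\beta),h\rangle\ge\tfrac12\langle\mathcal AM,\mathcal AM+\mathcal A(hh^\top)\rangle-\nu_n\|\hat\beta\|_1\|h\|_1 .$$
Therefore $\|\mathcal AM\|^2\le(2+o(1))\lambda\|h\|_1$. By Lemma 1(i), $\|h\|_1\|v\|_1^2\le(2+o(1))\lambda s^2/c_3$. For $j\notin\Gamma$ and large $C$, (A.1) now gives
$$|\nabla_jL(\hat\beta)|\le(\omega\|h\|_1\|v\|_1+\nu_n)\|\hat\beta\|_1\le(\theta+o(1))\lambda<\lambda .$$

The gradient is continuous and $p_{\lambda_n}(t)/t\to\lambda$ as $t\downarrow0$. So for $x$ near $\hat\beta$, replacing $x$ by $x_\Gamma$ does not increase the objective. Hence $\hat\beta$ is a local minimizer of (2). ∎

For the lower bounds we specify a design by a quadratic form $H(M)=\sum_{\alpha=1}^m\langle W_\alpha,M\rangle^2$ on symmetric $d_0\times d_0$ matrices. Call $\sum_\alpha|W_\alpha|_\infty^2$ the *cost* of this representation. Symmetrizing the $W_\alpha$ does not increase it.

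**Lemma 2.** *(i) Suppose the cost is at most one, $n>4m$ and $d>d_0$. Then there is a standardized design with $\|\mathcal AM\|^2=H(M_0)+cM_{dd}^2$ for some $c\ge0$, where $M_0$ is the leading $d_0\times d_0$ block of $M$.*

*(ii) Let $\Pi$ be an orthogonal projection of rank $r$ with diagonal entries at most $\pi_0$. Then $\|M-\Pi M\Pi\|_F^2$ has a representation with at most $4d_0^2$ terms and cost at most $2+2\pi_0^2r^2$.*

*Proof.* (i) Use each of the matrices $\pm\frac12\sqrt n\,W_\alpha$ twice. Let the remaining design matrices be supported on the entry $(d,d)$, with values chosen to make the standardization exact.

(ii) Let $m\in[d_0^2,4d_0^2)$ be a power of four. Take $d_0^2$ columns of a Hadamard matrix of order $m$, and read the resulting rows as sign matrices $G_\alpha$. Then $\sum_\alpha\langle G_\alpha,X\rangle^2=m\|X\|_F^2$ for every $X$. Use $W_\alpha=(G_\alpha-\Pi G_\alpha\Pi)/\sqrt m$. The cost bound follows from $|\Pi G_\alpha\Pi|_\infty\le\pi_0\|\Pi G_\alpha\Pi\|_F$ and $\sum_\alpha\|\Pi G_\alpha\Pi\|_F^2=mr^2$. ∎

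For such a design, Assumption 3 says that $c_3\|M\|_*^2\le H(M)\le c_4\|M\|_*^2$ for $M=x\odot v$ with $x,v$ supported in $\Gamma$. The inner products in Assumption 4 are $\sum_\alpha(W_\alpha)_e(W_\alpha)_f$ for symmetric $W_\alpha$, and they depend only on $H$. The choice (4) ensures (3) and gives
$$\omega=(\theta-o(1))\,c_3/s^2\qquad(s\to\infty).\tag{A.2}$$

**Proof of Theorem 3.** Choose $\kappa\ge1$ with $1+1/\kappa<\theta$, and let $K=11(1+\kappa)$. Split $\{1,\dots,2s\}$ into sets $\Gamma,\Gamma'$ of size $s$. Let $\Pi$ project onto the span of $\mathbf 1_\Gamma$ and $\mathbf 1_{\Gamma'}$. Define
$$\phi(M)=\frac{\mathbf 1_\Gamma^\top M\mathbf 1_\Gamma+\mathbf 1_{\Gamma'}^\top M\mathbf 1_{\Gamma'}}s,\qquad H(M)=c_3\Big[\big(1+\tfrac1\kappa\big)\phi(M)^2+3(1+\kappa)\|M-\Pi M\Pi\|_F^2\Big].$$
By Lemma 2(ii), for large $s$ this form has $O(s^2)$ terms and cost at most $Kc_3\le1$. Lemma 2(i) therefore applies.

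Let $M=x\odot v$ be supported in $\Gamma^2$ or in $\Gamma'^2$. Then $\Pi M\Pi$ has rank at most one and nuclear norm $|\phi(M)|$. The remainder has rank at most three, so
$$\|M\|_*\le|\phi(M)|+\sqrt3\,\|M-\Pi M\Pi\|_F .$$
Squaring gives $c_3\|M\|_*^2\le H(M)$. Also $H(M)\le3(1+\kappa)c_3\|M\|_F^2$. So Assumption 3 holds for both supports.

Since $\Pi$ is block diagonal, only the term $\phi^2$ couples different blocks. It contributes at most $(1+1/\kappa)c_3/s^2$ to an inner product, so Assumption 4 follows from (A.2).

The signals $\beta=c_1\mathbf 1_\Gamma$ and $\beta'=c_1\mathbf 1_{\Gamma'}$ are thus admissible. They give the same responses because $H(\beta\beta^\top-\beta'\beta'^\top)=0$. ∎

## B Proofs of Theorems 4 and 5

The factor $2$ in the computational threshold comes from the next lemma. The triangle inequality alone would lose it.

**Lemma 3.** *If $X,X'\in\mathcal X_T$, then $|X-X'|_1\le c_2^2|T|^2$.*

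*Proof.* Rescale so that $c_2=1$. All entries then lie in $[-1,1]$, where $|a-b|\le1-ab$. Summing over $T^2$ gives $|X-X'|_1\le|T|^2-\langle X,X'\rangle$. The inner product is nonnegative because both matrices are positive semidefinite. ∎

**Proof of Theorem 4.** We show that every round preserves $T\subseteq\Gamma$ and that the algorithm stops exactly when $T=\Gamma$. Step 1 adds only true indices, by Assumption 4.

Suppose Step 1 adds nothing, and put $t=|T|$ and $D=\beta\beta^\top-\beta_T\beta_T^\top$. In case (i), let $b=\omega c_2^2t^2/2$. For $e\notin T^2$, Lemma 3 shows that the interval defining $m_e(T)$ has length at most $2b$. This interval contains $\langle a_e,\mathcal A(\beta_T\beta_T^\top)\rangle$. In case (ii), let $b=\omega\|\beta_T\|_1^2$, which bounds the absolute value of that inner product. In both cases the computed scores satisfy
$$\big|\,\mathrm{score}(e)-|\langle a_e,\mathcal AD\rangle|\,\big|\le b+\eta/4\qquad(e\notin T^2).\tag{B.1}$$
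If $T=\Gamma$, then $D=0$ and the algorithm stops.

Now let $T\ne\Gamma$. In both cases $2b\theta_*\le2\omega c_1t\|\beta_T\|_1$, because $c_1t\le\|\beta_T\|_1\le c_2t$. Since $\theta_*\le1$, Lemma 1(ii) gives
$$2b+\omega|D|_1\le\frac{\omega s^2R}{\theta_*}\le\frac\theta{\theta_*}c_3R\le c_3R-\eta .$$

Because $\|\mathcal AD\|^2=\sum_eD_e\langle a_e,\mathcal AD\rangle$, some $e\in\Gamma^2\setminus T^2$ has $|\langle a_e,\mathcal AD\rangle|\ge c_3R$. By (B.1), its score is at least $b+\omega|D|_1+3\eta/4$. By (A.1) and (B.1), every $e\notin\Gamma^2$ has score at most $b+\omega|D|_1+\eta/4$. So the algorithm continues and selects a pair in $\Gamma^2\setminus T^2$. ∎

A *constraint system* has $k\ge3$ variables with values in a finite alphabet $\Sigma$, and a list of forbidden assignments to pairs of variables. We first encode such a system by quadratic equations. The encoding uses moment matrices (Lasserre 2001) and the principle that moment matrices of low rank come from actual points (Curto and Fialkow 1996). We need a stable version whose constants do not depend on $|\Sigma|$.

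Let $\Omega$ be the set of assignments $\tau\in\Sigma^J$ with $|J|\le3$, including the empty assignment, and let $\ell=|\Omega|$. For a solution $\xi$, let $z\in\{0,1\}^\Omega$ indicate the restrictions of $\xi$. Note that $\|z\|^2\le k^3$.

**Lemma 4.** *From a constraint system one can compute in polynomial time a rational linear map $\Psi$ on $\mathbb R^{\Omega\times\Omega}$ with $\|\Psi Y\|\le17k^3\|Y\|_*$. If the system has exactly one solution, then $\Psi(zz^\top)=0$, and every $Y$ of rank at most two satisfies*
$$\|Y-Y_{\emptyset\emptyset}\,zz^\top\|_F\le C_1k^3\|\Psi Y\|,$$
*where $C_1$ is an absolute constant.*

*Proof.* Consider functions $f$ on assignments to at most six variables that vanish on every assignment containing a forbidden pair. Each such $f$ defines a matrix $X$: put $X_{\tau\tau'}=f(\tau\cup\tau')$ if $\tau$ and $\tau'$ are compatible, and $X_{\tau\tau'}=0$ otherwise. Let $\mathcal W$ be the space of these matrices.

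Let $\Psi Y$ consist of the projection of $Y$ onto $\mathcal W^\perp$, together with the numbers
$$\sum_{\tau\in\Sigma^J,\ \tau\supseteq\tau'}Y_{\tau\tau}-Y_{\tau'\tau'}\qquad(J'\subseteq J,\ |J|\le3,\ \tau'\in\Sigma^{J'}).$$
There are at most $8k^3$ pairs $(J',J)$, and $\sum_\tau|Y_{\tau\tau}|\le\|Y\|_*$. This gives the norm bound. Clearly $\Psi(zz^\top)=0$.

Let $Y$ have rank at most two and put $\delta=\|\Psi Y\|$. Let $X$ be the projection of $Y$ onto $\mathcal W$, with function $f$, so that $\|X-Y\|_F\le\delta$. Write $f_J$ for the restriction of $f$ to $\Sigma^J$.

*Step 1: approximately consistent marginals.* For $|J|\le3$, the diagonal block $X^{JJ}$ equals $\operatorname{diag}f_J$. Let $m_J$ keep the two entries of $f_J$ that are largest in absolute value, and set the others to zero. The Eckart–Young theorem gives $\|f_J-m_J\|\le\delta$. So $Y^{JJ}-\operatorname{diag}m_J$ has Frobenius norm at most $2\delta$ and rank at most four, hence nuclear norm at most $4\delta$. It follows that
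$$\Big|\sum_{\tau\supseteq\tau'}m_J(\tau)-m_{J'}(\tau')\Big|\le9\delta\qquad(J'\subseteq J,\ \tau'\in\Sigma^{J'}).\tag{B.2}$$

*Step 2: no $m_{\{i\}}$ has two entries of absolute value above $20\delta$.* Suppose it has, at values $a\ne b$. By (B.2), for every $J\ni i$ the support of $m_J$ consists of one point $\tau^{J,a}$ extending $i\mapsto a$ and one point $\tau^{J,b}$ extending $i\mapsto b$. Both weights exceed $11\delta$ in absolute value.

Applying (B.2) again shows that $\tau^{J,a}$ restricts to $\tau^{J',a}$ whenever $i\in J'\subseteq J$. These points are therefore restrictions of one full assignment. That assignment contains no forbidden pair, because $f(\tau^{J,a})\ne0$ for every $J=\{i,j,j'\}$. The same holds for $b$, so there are two solutions, a contradiction.

*Step 3: sets of at most three variables.* If $m_J$ has two support points, they differ at some variable. By (B.2) and Step 2, one of them has weight at most $29\delta$ in absolute value. Let $\tau^J$ locate the entry of $m_J$ of largest absolute value, and put $t=f(\emptyset)$. Taking $J'=\emptyset$ in (B.2) gives
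$$\|m_J-t\mathbf 1_{\{\tau^J\}}\|_1\le67\delta .$$

If $|t|>143\delta$, then (B.2) forces $\tau^J$ to restrict to $\tau^{J'}$ for all $J'\subseteq J$, and $f(\tau^J)\ne0$. The points $\tau^J$ are then the restrictions of a solution, which must be $\xi$. If $|t|\le143\delta$, replacing $\tau^J$ by the restriction of $\xi$ costs only $O(\delta)$. In either case the function $g(\tau)=f(\tau)-t\mathbf 1\{\tau\subseteq\xi\}$ satisfies $\|g_J\|=O(\delta)$ for $|J|\le3$.

*Step 4: sets of four to six variables.* We extend this bound by induction on $|J|$. The matrix $G=X-tzz^\top$ is within $\delta$ of a matrix of rank at most three. Choose four distinct three-element subsets $J_1,\dots,J_4$ of $J$. Consider the submatrix of $G$ with row blocks $J_a$ and column blocks $J\setminus J_b$.

Its $(a,b)$ block has Frobenius norm $\|g_{J_a\cup(J\setminus J_b)}\|$. This equals $\|g_J\|$ if $a=b$, and is $O(\delta)$ by induction otherwise. The block diagonal part is therefore within $O(\delta)$ of rank three. Its three largest singular values come from at most three of the four blocks. The Eckart–Young theorem gives $\|g_J\|=O(\delta)$.

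Finally, $G$ has at most $k^6$ blocks, so $\|G\|_F=O(k^3\delta)$. Since $|t-Y_{\emptyset\emptyset}|\le\delta$, the lemma follows. ∎

**Proof of Theorem 5.** Take a constraint system with a unique solution $\xi$ whose first coordinate lies in $\{0,1\}$. Without knowing $\xi$, we construct data whose support reveals $\xi_1$.

Let $\gamma=c_1$ if $s$ is unknown and $\gamma=c_2$ if it is given. In both cases $\theta>2c_1\gamma/c_2^2$. Fix an integer $\kappa\ge2$ with
$$\theta':=\frac{2c_1\gamma}{c_2^2}\Big(1+\frac1\kappa\Big)^2\Big(1+\frac2\kappa\Big)^3<\theta .$$
Implied constants below may depend on $c_1,c_2,c_3,c_5,\theta$ and $\kappa$.

*The signal.* Let $q\ge\ell$ be a power of two, to be fixed later. Let $B$ be block diagonal, with one block for each $J$ of size at most three. That block consists of $|\Sigma|^{|J|}$ columns of a Hadamard matrix of order $q$. Then $B$ has $p\le k^3q$ rows, $B^\top B=q\,\mathrm{Id}$, and $Bz\in\{\pm1\}^p$.

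Take disjoint coordinate sets $I=I_0\cup I_1$ and $U=U_0\cup U_1$ with
$$|I_0|=|U_0|=p,\qquad|U_1|=\kappa p,\qquad|I_1|=\kappa^2p .$$
Put $s=|I|+|U|$, so that $s\le(1+2/\kappa)|I_1|$. Let $w\in\{\pm1\}^{I_1}$ have zero sum. For $\zeta\in\mathbb R^\Omega$, let $\zeta_0$ and $\zeta_1$ be the coordinates for the assignments of $0$ and $1$ to the first variable. Define
$$E_I\zeta=\big(c_1B\zeta,\ \gamma\zeta_1\mathbf 1_{I_1}+c_2\zeta_0w\big),\qquad E_U\zeta=\big(c_1B\zeta,\ c_1\zeta_\emptyset\mathbf 1_{U_1}\big).$$
The signal is
$$\beta=(E_Iz,\ \xi_1E_Uz).$$
It satisfies Assumption 2. Its support is $I\cup U$ if $\xi_1=1$, and $I$ if $\xi_1=0$.

*The design.* The matrix $E=\operatorname{diag}(E_I,E_U)$ has orthogonal columns with squared norms in $[c_1^2q,c_2^2s]$. Let $E^+$ be its pseudoinverse and let $\Pi=EE^+$. For symmetric $M$, put $Y=E^+ME^{+\top}$, with blocks $Y^{II},Y^{UI},Y^{UU}$. Then $\Pi M\Pi=EYE^\top$. Define
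$$\psi(M)^2=\|\Psi Y^{II}\|^2+(Y^{II}_{\emptyset\emptyset})^2+\|\Psi Y^{UI}\|^2+\|Y^{UU}-Y^{UI}\|_F^2,$$
$$H_0(M)=\|M-\Pi M\Pi\|_F^2+(C_2c_2^2k^3s)^2\psi(M)^2,\qquad C_2=4C_1+2,$$
$$\phi(M)=\frac{\mathbf 1_{U_1}^\top M\mathbf 1_{I_1}}{c_1\gamma|U_1||I_1|}+\frac{w^\top Mw}{c_2^2|I_1|^2},\qquad\Delta^2=4c_1^2\gamma^2|U|s,$$
where $w$ is extended by zeros. The design is specified by
$$H(M)=c_3\Big[\big(1+\tfrac1\kappa\big)\Delta^2\phi(M)^2+200(1+\kappa)H_0(M)\Big].$$
Since $|U|\le2|U_1|$ and $s\le2|I_1|$,
$$\Delta|\phi(M)|\le8\|M\|_F.\tag{B.3}$$

The entries of $E^+$ are $O(1/q)$, the diagonal entries of $\Pi$ are $O(\ell/q)$, and $s=O(k^3q)$. So the term involving $\psi$ has cost $O(\ell^{O(1)}/q^2)$. Take $q$ to be a sufficiently large polynomial in $\ell$, rounded up to a power of two. By Lemma 2(ii) and (B.3), $H$ then has $O(s^2)$ terms and cost at most $1000(1+\kappa)c_3$. For $c_3\le1/(2000(1+\kappa))$, Lemma 2(i) gives a design with $n$ as in (4) and $d=n+1$. Its size is polynomial in $k|\Sigma|$.

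All inputs can be made rational. Round the weights slightly upward to rational squares, which the slack in the cost and in $\theta'<\theta$ permits. The remaining standardization budget is a rational with $O(\ln s)$ bits. By binary expansion it is a sum of $O(\ln s)$ rational squares.

*The responses.* At $M=\beta\beta^\top$ we have $M=\Pi M\Pi$, $Y^{II}=zz^\top$ and $Y^{UI}=Y^{UU}=\xi_1zz^\top$. Every functional in $H_0$ therefore vanishes, except for $Y^{II}_{\emptyset\emptyset}=1$. Also
$$\phi(\beta\beta^\top)=\xi_1+(1-\xi_1)=1 .$$
So the noiseless responses can be written down without knowing $\xi$. The reduction then adds the noise itself.

*Assumption 3.* Let $M=x\odot v$ be supported in $\Gamma^2$. Every block of $Y$ has rank at most two. Put
$$t=Y^{UI}_{\emptyset\emptyset},\qquad Y_0=\begin{pmatrix}0&zz^\top\\zz^\top&zz^\top\end{pmatrix},\qquad D=EY_0E^\top .$$
Lemma 4 gives $\|Y-tY_0\|_F\le C_2k^3\psi(M)$. Hence $M'=M-tD$ satisfies $\|M'\|_F^2\le2H_0(M)$. It has rank at most four.

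If $\xi_1=0$, then $t=0$. If $\xi_1=1$, then $D=\beta_U\odot(\beta_U+2\beta_I)$, so $\|D\|_*\le\Delta$ and $\phi(D)=1$. In both cases, (B.3) gives
$$\|M\|_*\le|t|\Delta+2\|M'\|_F\le\Delta|\phi(M)|+10\|M'\|_F .$$
Squaring yields $c_3\|M\|_*^2\le H(M)$.

For the upper bound, $\|Y\|_*\le\|M\|_*/(c_1^2q)$. Lemma 4 and (B.3) then give $H(M)\le c_4\|M\|_*^2$ with
$$c_4=O(k^{18}),$$
independently of $|\Sigma|$.

*Assumption 4.* If $\xi_1=1$, all the relevant inner products vanish. If $\xi_1=0$, then $\Gamma=I$. Since $E^+$ and $\Pi$ are block diagonal, $H_0$ does not couple entries in $I^2$ with entries outside $I^2$. The only coupling comes from $\phi$. Symmetrization halves the coefficients of its first term, so for $f\in I^2$ and $e\notin I^2$,
$$|\langle a_e,a_f\rangle|\le c_3\Big(1+\frac1\kappa\Big)\Delta^2\cdot\frac1{2c_1\gamma|U_1||I_1|}\cdot\frac1{c_2^2|I_1|^2}\le\frac{\theta'c_3}{s^2}.$$
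By (A.2) this is at most $\omega$ for large $q$. Thus $\beta$ is $\theta$-admissible, and its support determines $\xi_1$.

*Known sparsity.* Here $\gamma=c_2$. Add a copy $U'$ of $U$, and use the signal
$$\big(E_Iz,\ \xi_1E_Uz,\ (1-\xi_1)E_Uz\big),$$
which always has exactly $s$ nonzero entries. Use the form $H+H'$, where $H'$ is the copy of $H$ on $I\cup U'$ with $\mathbf 1_{I_1}$ and $w$ exchanged in $\phi$. The total cost is at most one, and the responses are again known.

The lower bound in Assumption 3 comes from $H$ if $\xi_1=1$ and from $H'$ if $\xi_1=0$. The upper bound at most doubles. Entries outside $\Gamma^2$ are coupled to $\Gamma^2$ only by the $\phi$-term of the other form, with the bound just computed. So this signal is admissible too, and its support determines $\xi_1$.

*Conclusion.* By repetition, the assumed algorithm finds $\xi_1$ with high probability. It can then solve any constraint system that has a unique solution. To learn one bit of that solution, prepend a variable constrained to equal the bit. On arbitrary systems we impose the time bound and verify the candidate solution.

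For (i), represent a 3-CNF formula by one variable per clause, ranging over the satisfying assignments of that clause, and forbid inconsistent pairs. This preserves unique satisfiability. By Valiant and Vazirani (1986), solving uniquely satisfiable formulas in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$.

For (ii), $k$-Clique is a constraint system whose alphabet is the vertex set. We isolate a solution in the standard way (compare Downey et al. 1998). For each variable, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and retain each value independently with probability $2^{-j}$.

Suppose this variable takes $a\ge1$ values in the solutions surviving the earlier variables. Some choice of $j$ has $1/4<a2^{-j}\le1/2$. For that choice, exactly one of the $a$ values is retained with probability at least $1/8$. So if a clique exists, exactly one solution survives with probability at least $(8\log_2N+16)^{-k}$. The reciprocal is at most a computable function of $k$ times $N$. Since $c_4$ depends only on $k$, repetition gives the stated running time. ∎

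For Remark 2, keep only the coordinates $I$ and restrict $H_0$ to $I^2$, dropping the $\phi$-term from $H$. Assumption 3 holds by the argument above with $t=0$, and Assumption 4 is trivial. On $I_1$ the signal is $\gamma\mathbf 1_{I_1}$ or $c_2w$, according to $\xi_1$. These vectors are at least $c_1\sqrt s$ apart for either choice of signs, so an estimate with error below $c_1\sqrt s/2$ reveals $\xi_1$.
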